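# OPTIMAL EXPONENTIAL INEQUALITIES FOR THE ESTIMATION OF A FINITE CONTEXT TREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2008 Galves, Maume-Deschamps and Schmitt gave an exponential bound for the probability that the algorithm Context misses the tree of a Variable Length Markov Chain. Their exponent is quadratic in the smallest probability $p_{\min}$ of a context, and it contains a mixing constant which is exponentially small in the height $h$ of the tree. We remove both losses. We consider finite complete trees on an alphabet $A$, with $p_{\min}>0$ and Dobrushin coefficient $\theta>0$. A suitably tuned variant of the algorithm has an exponent at least a numerical constant times
$$p_{\min}\,\min\{d^2,\ \max(|A|\rho,\ \theta/h)\},$$
where $d$ measures the separation of sibling contexts and $\rho\ge0$ is the smallest transition probability. The bound is explicit and non-asymptotic. On the binary alphabet, and in stated ranges of the parameters, we prove that each of the three terms is optimal up to a constant in the minimax sense. The main tool is a bound on the waiting time for a context which does not depend on the height when $\rho>0$.

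**Mathematics Subject Classification.** 62M05, 60J10, 62C20.

**Keywords and phrases.** Variable Length Markov Chain, algorithm Context, hitting time, minimax error exponent.

## 1. Introduction

In a Variable Length Markov Chain (VLMC), the law of the next symbol is determined by a suffix of the past, called its *context*, whose length may change from one past to another. The contexts are the leaves of a tree. The model comes from Rissanen's work on data compression [13] and was developed in statistics by Bühlmann and Wyner [2].

Rissanen also proposed to estimate the tree by the algorithm Context. One grows a large tree of candidates, then removes the branches along which the empirical transition probabilities hardly vary. Penalized likelihood is the usual alternative (Csiszár and Talata [3]).

Galves, Maume-Deschamps and Schmitt [6] studied the rate of convergence of a version of this algorithm, for finite trees with transition probabilities at least $\rho>0$. The exponent in their main theorem is at best of order $\beta p_{\min}^2D^2$. Here $p_{\min}$ is the smallest probability of a context, $D$ is a separation parameter, and $\beta\le\theta^h$, where $\theta$ is the Dobrushin coefficient and $h$ the height of the tree.

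Galves and Leonardi [5] treated unbounded trees, with an exponent which is again quadratic in the smallest probability of a word. Garivier and Leonardi [7] bounded overestimation with no mixing hypothesis and no bound on the depth. Their underestimation exponent decreases exponentially with the depth. Belloni and Oliveira [1] proved exact recovery when $np_{\min}$ times a squared separation is much larger than $\log n$, under further conditions which include a uniform exponential mixing rate.

Such a mixing hypothesis is a real restriction, because a chain with $\rho$ fixed can take a time exponential in $h$ to mix. The closest work on this point is by Skórski [15], who estimates the transition probabilities of binary chains of known order $h$. He shows that the mean waiting time for a word $w$ of length $h$ is $O(1/p(w))$, uniformly in $h$ and in the chain, if and only if $\rho>1/5$.

We show that a uniform bound holds for every $\rho>0$, every finite alphabet and every finite complete tree, once $p(w)$ is replaced by $p_{\min}$. The mean waiting time for any context is at most $47/(|A|\rho\,p_{\min})$. It is also at most $8h/(\theta p_{\min})$, even if $\rho=0$. Thus a chain whose contexts are all reasonably probable cannot stay trapped for long.

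Our main result is the error bound which follows. For finite complete trees with $p_{\min}>0$ and $\theta>0$, a tuned variant of the algorithm Context has an exponent linear in $p_{\min}$ and free of $\beta$. This exponent exceeds that of [6] by a factor at least $1/p_{\min}$. On the binary alphabet, and in the ranges of Theorem 2.3, we prove matching lower bounds for all estimators. They show in particular that the factor $h$ cannot be removed when only $\theta$ is bounded below.

The proof uses several known ideas. The finite-state closure of a tree was studied by Martín, Seroussi and Weinberger [10]. Bounding a resistance by random paths is classical [9], as is the use of the symmetric Dirichlet form for a non-reversible chain [8]. Hitting times are known to give concentration inequalities [11, 12, 15]. Selecting candidates by their frequency goes back at least to Ron, Singer and Tishby [14]. The step which we believe to be new is the combination of Lemmas 3.1 and 3.2: the closure does not decrease $p_{\min}$, and its resistance can be bounded regardless of the shape of the tree.

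Section 2 contains the definitions and statements. The waiting time bound and the inequalities for counts are proved in Section 3, the main theorem and the corollaries in Section 4, and the lower bounds in Section 5.

## 2. Definitions and results

Let $A$ be a finite alphabet with $|A|\ge2$. Words are written in the order of time, $x_i^j=(x_i,\dots,x_j)$, and $|u|$ is the length of $u$.

A *complete tree* is a finite set $\tau$ of words such that every left-infinite sequence has exactly one suffix in $\tau$. Its elements are the *contexts*. Their proper suffixes, including the empty word, are the *internal nodes*. A word which is not an internal node has exactly one suffix in $\tau$. An internal node $v$ is *terminal* if $bv\in\tau$ for all $b\in A$. Every internal node is a suffix of a terminal node.

Let $(X_t)_{t\in\mathbb Z}$ be a stationary process on $A$ and $\mathcal F_t=\sigma(X_i,\ i\le t)$. A word $u$ *occurs at time $t$* if $X_{t-|u|+1}^t=u$. We write $p(u)$ for the probability of this event and $p(a|u)=p(ua)/p(u)$. The process is a VLMC with tree $\tau$ if
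$$\mathbb P(X_{t+1}=a\mid\mathcal F_t)=p(a|w)\quad\text{whenever } w\in\tau \text{ occurs at time } t.$$
We suppose that the height $h=\max_{w\in\tau}|w|$ is at least one. As in [6], put
$$p_{\min}=\min_{w\in\tau}p(w),\qquad \rho=\min_{w\in\tau,\,a\in A}p(a|w),\qquad \theta=\min_{w,w'\in\tau}\sum_{a\in A}\min\{p(a|w),p(a|w')\}.$$
Note that $h<|\tau|\le1/p_{\min}$. We measure separation by
$$d=\min_{v\text{ terminal}}\ \max_{a,b,c\in A}\big(p(a|bv)-p(a|cv)\big),$$
a quantity close to the leaf separation of [1]. The condition $d>0$ says that $\tau$ is minimal. The parameter used in [6] is
$$D=\min_{w\in\tau}\ \min_{v\text{ proper suffix of }w}\ \max_{a\in A}|p(a|w)-p(a|v)|.$$
Since $p(\cdot|v)$ is an average of the $p(\cdot|bv)$, we have $D\le d\le1-\theta$. The empty suffix is left out in [6]; for $h\ge2$ these inequalities hold with either convention.

Let $\lambda\ge0$ be the largest number with the following property. For all $w,w'\in\tau$ there is a probability $\nu$ on $A$ such that
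$$\nu(a)\le\tfrac12\quad\text{and}\quad\lambda\nu(a)\le\min\{p(a|w),p(a|w')\}\quad\text{for all }a\in A.\tag{2.1}$$
Taking $\nu$ uniform gives $\lambda\ge|A|\rho$, and clearly $\lambda\le\theta$. The constant which replaces $\beta$ is
$$\kappa=\max\Big\{\frac{\lambda}{47},\frac{\theta}{8h}\Big\}\ \ge\ \max\Big\{\frac{|A|\rho}{47},\frac{\theta}{8h}\Big\}.\tag{2.2}$$

**Standing Assumption.** The tree $\tau$ is finite and complete, and $p_{\min}$, $\theta$ and $d$ are positive.

This holds for the chains considered in [6], where $\rho>0$. It also allows $\rho=0$.

We now define the estimator. It depends on a frequency threshold $q\in(0,1]$, which replaces the maximal depth, a gain threshold $\delta>0$, and a proportion $\eta\in(0,1/4]$. Given a sample $X_1^n$ with $n\ge2/(\eta q)$, set
$$k=\lfloor\eta n\rfloor,\qquad m=\lceil(1-\eta)^2(n-k)q\rceil\ \ge(1-\eta)^3nq.$$
A nonempty word is *frequent* if it appears at least $\eta nq/8$ times inside $X_1^k$. A frequent word $u$ is *usable* if it occurs at $m$ or more of the times $k,\dots,n-1$. In that case $\hat p_n(a|u)$ is the proportion of the first $m$ of these occurrences which are followed by $a$. The gain of a word $v$ is
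$$\Delta_n(v)=\max\{\hat p_n(a|bv)-\hat p_n(a|cv):\ a,b,c\in A,\ bv\text{ and }cv\text{ usable}\},$$
with $\max\emptyset=0$. The estimator $\hat\tau_n$ is the complete tree whose internal nodes are the suffixes of the words $v$ with $\Delta_n(v)>\delta$. It is obtained by pruning from the leaves until a gain larger than $\delta$ is met.

**Theorem 2.1.** *Let $0<q\le p_{\min}$, $0<\delta<d$, $0<\eta\le1/4$ and $n\ge2/(\eta q)$. Then*
$$\mathbb P(\hat\tau_n\ne\tau)\le\frac{8|A|^2}{q}\,e^{-(1-\eta)^3nq\delta^2}+|\tau|\,e^{-(1-\eta)^3nq(d-\delta)^2}+4|\tau|\,e^{-\eta^2(1-\eta)n\kappa p_{\min}}.\tag{2.3}$$
*In particular, for $q=p_{\min}$, $\delta=d/2$ and $\eta=1/4$,*
$$\mathbb P(\hat\tau_n\ne\tau)\le\frac{10|A|^2}{p_{\min}}\exp\Big[-n\,p_{\min}\min\Big\{\frac{d^2}{10},\frac{3\kappa}{64}\Big\}\Big].\tag{2.4}$$

Let us compare this with Theorem 2.1 of [6], where $\beta=1-(1-\theta^h)^{1/h}\le\theta^h$. For every depth and every $\delta\in(0,D)$, the exponential rate stated there is at most $\beta p_{\min}^2D^2/(64e)$, and $64e>173$. We have $\beta D^2\le d^2$ and $\beta D^2\le\theta^h(1-\theta)\le\theta/h$. Hence the rate in (2.4) is at least $\beta p_{\min}D^2/171$, which is larger by a factor at least $1/p_{\min}$. If $\rho$ is bounded away from zero and $\theta$ from one, there is a further gain which is exponential in $h$.

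As in [6], the tuning uses information on the chain. Already for the order of a Markov chain, a universally consistent estimator cannot have exponentially small overestimation probability [4]. For a prescribed confidence level, however, no such information is needed.

Fix $\alpha\in(0,1)$. For each $j\ge1$ with $n2^{-j}\ge8$, run the algorithm with
$$\eta=\frac14,\qquad q_j=2^{-j},\qquad\delta_j^2=\frac{64}{27nq_j}\log\frac{8|A|^2}{\alpha q_j^2}.$$
Let $\tilde\tau_n$ be the tree whose internal nodes are those found in at least one run.

**Corollary 2.2.** *We have $\mathbb P(\tilde\tau_n\ne\tau)\le2\alpha$ as soon as*
$$n\ge\frac{22}{p_{\min}\min\{d^2,\kappa\}}\log\frac{32|A|^2}{\alpha\,p_{\min}^2}.$$
*With $\alpha=n^{-2}$, almost surely $\tilde\tau_n=\tau$ for all large $n$.*

We turn to optimality. For a class $\mathcal C$ of chains, let $R_n(\mathcal C)$ be the infimum, over all estimators based on $X_1^n$, of the supremum over $\mathcal C$ of the probability of missing the tree. Let $\mathcal E(\mathcal C)$ denote any limit point of $-n^{-1}\log R_n(\mathcal C)$. Among the binary chains satisfying the Standing Assumption, consider
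$$\begin{aligned}
\mathcal C_1&=\{p_{\min}\ge p_0,\ d\ge d_0,\ \rho\ge\rho_0\},\\
\mathcal C_2&=\{p_{\min}\ge p_0,\ D\ge d_0,\ \rho\ge\rho_0\},\\
\mathcal C_3&=\{p_{\min}\ge p_0,\ d\ge d_0,\ \theta\ge\theta_0,\ h\le h_0\}.
\end{aligned}$$
The sign $\asymp$ means that the ratio of the two sides lies between two positive numerical constants.

**Theorem 2.3.** *Let $A=\{0,1\}$, $0<p_0\le1/64$, $0<d_0\le1/32$ and $0<\rho_0,\theta_0\le1/4$. For $\mathcal C_3$, assume also that the integer $h_0$ satisfies $2^{-h_0}\le p_0\le1/(h_0(h_0+1))$.*

*(i) $\mathcal E(\mathcal C_1)\asymp\mathcal E(\mathcal C_2)\asymp p_0\min\{d_0^2,\rho_0\}$.*

*(ii) $\mathcal E(\mathcal C_3)\asymp p_0\min\{d_0^2,\theta_0/h_0\}$.*

*(iii) If $p_0=2^{-j}(1/2-d_0)$ for an integer $j$, then $\mathcal E(\mathcal C_1)=(1+o(1))\,p_0d_0^2/4$ as $d_0^2/\rho_0\to0$, uniformly in $j$.*

*(iv) For each of the three classes, $R_n\ge1/2$ whenever $n\le\log(1/p_0)/(512\,p_0d_0^2)$.*

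*The rates in (i)–(iii) are attained by $\hat\tau_n$.*

The constant $\beta$ and the square also disappear for the original algorithm of [6]. That algorithm uses $\check p_n(a|u)=(N(ua)+1)/(N(u)+|A|)$, where $N$ counts appearances in $X_1^n$, and prunes the tree $A^\ell$. We take the pruning to start from the leaves. The internal nodes of the result $\check\tau_n$ are then the suffixes of the words $v$ with $|v|<\ell$ and $\max_{a,b}|\check p_n(a|v)-\check p_n(a|bv)|>\delta$.

**Corollary 2.4.** *Let $\rho>0$, $\ell\ge h$, $0<\delta\le d/3$ and $p_\ell=\min_{u\in A^\ell}p(u)$. If $(n-\ell)p_\ell\,\delta\ge16|A|$, then*
$$\mathbb P(\check\tau_n\ne\tau)\le6|A|^{\ell+1}\exp\Big[-(n-\ell)\,p_\ell\min\Big\{\frac{\delta^2}{32},\frac{|A|\rho}{188}\Big\}\Big].$$

The proof in [6] uses the bound $p_\ell\ge p_{\min}\rho^{\ell-h}$. This holds when $\tau=A^h$, but for other trees a word of length $h$ may be much rarer than every context. For this reason $\hat\tau_n$ only examines frequent words.

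All the upper bounds rest on the next theorem. Let $N_n(u)$ be the number of times $t\in\{1,\dots,n\}$ at which $u$ occurs in the two-sided process.

**Theorem 2.5.** *Assume $p_{\min}>0$ and $\theta>0$; the complete tree $\tau$ need not be minimal. Let $u$ be a context or an internal node, and let $T_u$ be the first time $t\ge0$ at which $u$ occurs. Then*
$$\mathbb E(T_u\mid\mathcal F_0)\le\frac1{\kappa p_{\min}}.\tag{2.5}$$
*Moreover, for all $n\ge1$ and $0<\eta<1$,*
$$\mathbb P\big(N_n(u)\le(1-\eta)^2np(u)\big)\le(1-\eta)^{-1}e^{-\eta^2n\kappa p_{\min}},\tag{2.6}$$
$$\mathbb P\big(N_n(u)\ge(1+\eta)^2np(u)\big)\le(1+\eta)\,e^{-\eta^2n\kappa p_{\min}}.\tag{2.7}$$

## 3. Proof of Theorem 2.5

The sequence of contexts is not a Markov chain in general. The sequence of blocks of length $h$ is one, but its states may be far less probable than $p_{\min}$. We work with an intermediate tree, the finite-state closure [10].

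Let $I$ be the set of all factors (blocks of consecutive symbols) of the internal nodes of $\tau$, and put
$$S=\{bv:\ b\in A,\ v\in I,\ bv\notin I\}.$$
This is the complete tree whose set of internal nodes is $I$. Its height is $h$.

**Lemma 3.1.** *Let $s\in S$. Then $s$ has a suffix in $\tau$. For every word $u$, the word $su$ has exactly one suffix in $S$, which we denote by $s\cdot u$. Finally, $p(s)\ge p_{\min}$.*

*Proof.* Since $s\notin I$, it is not an internal node of $\tau$. This gives the first claim. Since $I$ is closed under taking factors, $su\notin I$. This gives the second.

Write $s=bv$ with $v\in I$. Suffixes of internal nodes are internal, so there is a word $z$ such that $vz$ is an internal node of $\tau$. The word $bvz$ is not internal, because its factor $s$ is not in $I$. All its proper suffixes are internal, so $sz\in\tau$. By stationarity, $p(s)\ge p(sz)\ge p_{\min}$. □

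Let $S_t$ be the element of $S$ which occurs at time $t$. By the lemma, $S_{t+1}=S_t\cdot X_{t+1}$, and $(S_t)$ is a stationary Markov chain with marginal law $(p(s))_{s\in S}$ and transition operator
$$Pf(s)=\sum_{a\in A}p(a|s)f(s\cdot a).$$
For $f:S\to\mathbb R$, put $\operatorname{osc}f=\max f-\min f$ and
$$\sigma(s)^2=\sum_{a\in A}p(a|s)\big(f(s\cdot a)-f(s)\big)^2,\qquad\|\sigma\|^2=\sum_{s\in S}\sigma(s)^2.$$

**Lemma 3.2.** *For every $f:S\to\mathbb R$, we have $(\operatorname{osc}f)^2\le\|\sigma\|^2/(2\kappa)$.*

*Proof.* Fix $x,y\in S$, and call a word $u$ *separating* if $x\cdot u\ne y\cdot u$. If $x\cdot u$ is a suffix of $u$, it is also a suffix of $yu$, and so equals $y\cdot u$. The same holds with $x$ and $y$ exchanged. Therefore a separating word $u$ is a proper suffix of both $x\cdot u$ and $y\cdot u$. This has two consequences.

(a) No word of length $h$ is separating.

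(b) As $u$ runs over the separating words of a given length, the states $x\cdot u$ and $y\cdot u$ are all distinct.

*The bound in terms of $\lambda$.* Suppose $\lambda>0$. We draw random letters $U_1,U_2,\dots$ and put $x_t=x\cdot U_1^t$ and $y_t=y\cdot U_1^t$. Given $U_1^t$, the letter $U_{t+1}$ has the law $\nu$ which (2.1) associates with the contexts of $x_t$ and $y_t$. For $s\in\{x_t,y_t\}$, the Cauchy–Schwarz inequality gives
$$\Big|\sum_a\nu(a)\big(f(s\cdot a)-f(s)\big)\Big|\le\lambda^{-1/2}\sigma(s).$$
The difference $f(x_t)-f(y_t)$ vanishes from the first time at which $x_t=y_t$, and by (a) this time is at most $h$. Summing the expected increments of this difference, we obtain
$$|f(x)-f(y)|\le\lambda^{-1/2}\sum_{t=0}^{h-1}\ \sum_{\substack{u\in A^t\\ \text{separating}}}\mathbb P(U_1^t=u)\big(\sigma(x\cdot u)+\sigma(y\cdot u)\big).$$
Each $\mathbb P(U_1^t=u)$ is at most $2^{-t}$, so $\sum_u\mathbb P(U_1^t=u)^2\le2^{-t}$. By (b) and Cauchy–Schwarz, the inner sum is at most $(2\cdot2^{-t})^{1/2}\|\sigma\|$. Hence
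$$(f(x)-f(y))^2\le\frac{2}{(1-2^{-1/2})^2}\,\frac{\|\sigma\|^2}{\lambda}\le\frac{47}{2\lambda}\|\sigma\|^2.$$

*The bound in terms of $\theta$.* Call a letter $a$ *good for $s$* if $(f(s\cdot a)-f(s))^2\le2\sigma(s)^2/\theta$. By Markov's inequality, the other letters have $p(\cdot|s)$-measure strictly less than $\theta/2$. For any $s,s'\in S$, the measure $\min\{p(\cdot|s),p(\cdot|s')\}$ has mass at least $\theta$. So some letter is good for both $s$ and $s'$.

Starting from $(x,y)$, choose such a letter $h$ times in a row. By (a) we get two paths, one from $x$ and one from $y$, which use only good letters and end at the same state. Among all pairs of paths with these properties, of equal lengths or not, take one with the smallest total number of steps. It has at most $2h$ steps. These steps start from distinct states, since otherwise we could erase a loop or stop both paths earlier. By Cauchy–Schwarz,
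$$(f(x)-f(y))^2\le2h\cdot\frac2\theta\,\|\sigma\|^2.$$
The two bounds together prove the lemma. □

From now on we write $H=1/(\kappa p_{\min})$.

**Lemma 3.3.** *Let $\varphi:S\to[0,\infty)$ satisfy $\sum_sp(s)\varphi(s)=1$. There is a function $g:S\to[0,H]$ such that $Pg-g=\varphi-1$.*

*Proof.* By stationarity, for every $f$,
$$\sum_sp(s)\sigma(s)^2=\mathbb E\big(f(S_1)-f(S_0)\big)^2=2\sum_sp(s)f(s)\,(f-Pf)(s).$$
With Lemmas 3.1 and 3.2, this gives
$$(\operatorname{osc}f)^2\le H\sum_sp(s)f(s)\,(f-Pf)(s).\tag{3.1}$$
In particular $Pf=f$ only when $f$ is constant. The range of $f\mapsto Pf-f$ thus has codimension one, so it consists of all the functions with mean zero. Let $g$ be the solution of $Pg-g=\varphi-1$ with $\min g=0$. By (3.1),
$$(\max g)^2\le H\sum_sp(s)g(s)(1-\varphi(s))\le H\max g.$$
Hence $\max g\le H$. □

*Proof of Theorem 2.5.* The word $u$ occurs at time $t$ exactly when it is a suffix of $S_t$. Apply Lemma 3.3 to
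$$\varphi(s)=\mathbf 1\{u\text{ is a suffix of }s\}/p(u).$$
Since $Pg-g=-1$ wherever $\varphi=0$, the process $g(S_{t\wedge T_u})+t\wedge T_u$ is a martingale. So $\mathbb E(t\wedge T_u\mid\mathcal F_0)\le H$ for all $t$, and (2.5) follows.

Now let $\zeta=1-\eta$ or $\zeta=1+\eta$, and put $\xi=(\zeta^{-1}-1)/H$ and $V=1+\xi g$. The values of $V$ lie between $1$ and $1/\zeta$, and in both cases $\xi\zeta\le\xi/V\le\xi$. Therefore
$$\frac{PV}{V}=1+\frac{\xi}{V}(\varphi-1)\le\exp(\xi\varphi-\xi\zeta).$$
Let $\Phi_n=\sum_{t=1}^n\varphi(S_t)=N_n(u)/p(u)$. The last inequality says that $V(S_{n+1})\exp(n\xi\zeta-\xi\Phi_n)$ is a supermartingale. Consequently
$$\mathbb E\exp(n\xi\zeta-\xi\Phi_n)\le\max\{\zeta,1/\zeta\}.$$
Since $\xi\zeta(1-\zeta)=\eta^2/H$, Markov's inequality gives
$$\mathbb P(\xi\Phi_n\le n\xi\zeta^2)\le\max\{\zeta,1/\zeta\}\,e^{-n\eta^2/H}.$$
For $\zeta=1-\eta$ we have $\xi>0$, and this is (2.6). For $\zeta=1+\eta$ we have $\xi<0$, and this is (2.7). □

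## 4. Proof of the main theorem

Let $O_n$ be the event that $\Delta_n(v)>\delta$ for some word $v$ which is not an internal node of $\tau$. Let $U_n$ be the event that $\Delta_n(v)\le\delta$ for some terminal node $v$. Then
$$\{\hat\tau_n\ne\tau\}\subset O_n\cup U_n.$$

We use one deviation inequality for both events. Let $u\ne u'$ be words of the same length, each with a suffix in $\tau$. We claim that, for $a\in A$ and $z>0$,
$$\mathbb P\Big(u,u'\text{ usable},\ \ \hat p_n(a|u)-\hat p_n(a|u')\ge p(a|u)-p(a|u')+z\ \Big|\ \mathcal F_k\Big)\le e^{-mz^2}.\tag{4.1}$$

To see this, consider the times $t\in\{k,\dots,n-1\}$. Put $e_t=1$ at the first $m$ occurrences of $u$ (at all of them if there are fewer), $e_t=-1$ likewise for $u'$, and $e_t=0$ otherwise. Each $e_t$ is $\mathcal F_t$-measurable and $\sum_te_t^2\le2m$. Let
$$M=\sum_{t=k}^{n-1}e_t\big(\mathbf 1\{X_{t+1}=a\}-\mathbb P(X_{t+1}=a\mid\mathcal F_t)\big).$$
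Hoeffding's lemma, applied at each step, gives
$$\mathbb E\Big[\exp\Big(2zM-\frac{z^2}2\sum_te_t^2\Big)\ \Big|\ \mathcal F_k\Big]\le1.$$
On the event in (4.1) we have $M\ge mz$, so the exponential is at least $e^{mz^2}$. This proves (4.1).

**Lemma 4.1.** *For all $q\in(0,1]$ and $\delta>0$,*
$$\mathbb P(O_n)\le\frac{8|A|^2}{q}\,e^{-m\delta^2}.$$

*Proof.* The frequent words and the empty word form an $\mathcal F_k$-measurable set closed under taking suffixes. We view it as a rooted tree. Two distinct leaves cannot occur at the same time, so there are at most $k/(\eta nq/8)\le8/q$ frequent leaves.

Let $c_v$ be the number of frequent children $bv$ of $v$. The sum of $c_v-1$ over the nodes with $c_v\ge1$ is the number of leaves minus one. So the number of ordered pairs of distinct frequent siblings is
$$\sum_vc_v(c_v-1)\le8|A|/q.$$
If $v$ is not an internal node of $\tau$, then $p(\cdot|bv)=p(\cdot|cv)$. We condition on $\mathcal F_k$ and apply (4.1) with $z=\delta$ to each such pair and each letter $a$. □

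**Lemma 4.2.** *If $q\le p_{\min}$ and $\delta<d$, then*
$$\mathbb P(U_n)\le|\tau|\,e^{-m(d-\delta)^2}+4|\tau|\,e^{-\eta^2(1-\eta)n\kappa p_{\min}}.$$

*Proof.* Fix $w\in\tau$. Since $h\le1/q\le\eta n/2$, the set $\{h,\dots,k\}$ has at least $\eta n-h\ge\eta n/2$ elements. An occurrence of $w$ at one of these times lies inside $X_1^k$. By (2.6) with parameter $1/2$,
$$\mathbb P(w\text{ is not frequent})\le2e^{-(\eta n-h)\kappa p_{\min}/4}\le2e^{1/32}e^{-\eta^2n\kappa p_{\min}}.$$
Here we used $hp_{\min}\le1$, $\kappa\le1/8$ and $\eta\le1/4$.

By (2.6) with parameter $\eta$, the probability that $w$ occurs at fewer than $m$ of the times $k,\dots,n-1$ is at most $\frac43e^{-\eta^2(1-\eta)n\kappa p_{\min}}$. As $2e^{1/32}+4/3<4$, the second term of the lemma bounds the probability that some context is not usable.

For each terminal node $v$, fix $a,b,c$ with $p(a|bv)-p(a|cv)\ge d$. If $bv$ and $cv$ are usable and $\Delta_n(v)\le\delta$, then the event in (4.1) holds with $u=cv$, $u'=bv$ and $z=d-\delta$. There are at most $|\tau|$ terminal nodes, which gives the first term. □

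*Proof of Theorem 2.1.* Adding the two lemmas and using $m\ge(1-\eta)^3nq$ gives (2.3). For (2.4), use $27/256\ge1/10$, $|\tau|\le1/p_{\min}$ and $8|A|^2+5\le10|A|^2$. □

*Proof of Corollary 2.2.* By Lemma 4.1, the event $O_n$ of the $j$-th run has probability at most $\alpha2^{-j}$. These probabilities add up to at most $\alpha$.

Take $j$ with $p_{\min}/2<q_j\le p_{\min}$. The condition on $n$ gives $nq_j\ge8$ and $\delta_j^2\le\frac{128}{27\cdot22}d^2<d^2/4$. By Lemma 4.2, the event $U_n$ of this run has probability at most
$$5|\tau|\exp\big[-np_{\min}\min\{d^2,\kappa\}/22\big]\le\alpha.$$
Outside all these events, $\tilde\tau_n=\tau$. The last claim follows from the Borel–Cantelli lemma. □

*Proof of Corollary 2.4.* Let $u$ be a word with $|u|\le\ell$ which has a suffix in $\tau$. There are fewer than $2|A|^\ell$ such words. Put $m'=(n-\ell)p_\ell/4$.

Apply Theorem 2.5 to the tree $A^\ell$, for which $\kappa\ge|A|\rho/47$. Except with probability $2e^{-m'|A|\rho/47}$, the number $N'$ of occurrences of $u$ in the sample which are followed by a symbol exceeds $m'$.

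By the strong Markov property, the symbols following the successive occurrences of $u$ are independent with law $p(\cdot|u)$. We use the maximal form of Hoeffding's inequality. Except with probability $2|A|e^{-m'\delta^2/8}$, for every $i\ge m'$ the empirical frequencies of the first $i$ of these symbols differ from $p(\cdot|u)$ by less than $\delta/4$. Moreover,
$$|\check p_n(a|u)-N(ua)/N'|\le|A|/N'\le\delta/4\quad\text{when }N'>m'.$$

So, outside an event whose probability is at most the stated bound, $|\check p_n(a|u)-p(a|u)|<\delta/2$ for all these words $u$ and all $a$. Then every non-internal word has gain less than $\delta$. At a terminal node, the estimates for two of the children differ by more than $d-\delta\ge2\delta$, so the gain exceeds $\delta$. Hence $\check\tau_n=\tau$. □

## 5. Proof of Theorem 2.3

Theorem 2.1 with $q=p_0$, $\delta=d_0/2$ and $\eta=1/4$, together with (2.2) and $D\le d$, gives the lower bounds on $\mathcal E$ in (i) and (ii). The choice $\eta=(d_0^2/\rho_0)^{1/4}$ gives the lower bound in (iii). It remains to bound $R_n$ from below.

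If two chains $P_0,P_1\in\mathcal C$ have different trees, then
$$2R_n(\mathcal C)\ge\sum_{x\in A^n}\min\{P_0(x),P_1(x)\}.\tag{5.1}$$
Suppose that their transition probabilities are positive. Let $Q$ be a stationary ergodic Markov chain of finite order, and let $K(Q\|P_i)$ be the Kullback–Leibler divergence per symbol. By the ergodic theorem, $n^{-1}\log(Q(X_1^n)/P_i(X_1^n))$ tends to $K(Q\|P_i)$ under $Q$. Restricting (5.1) to $Q$-typical words gives the standard bound
$$\mathcal E(\mathcal C)\le\max_{i=0,1}K(Q\|P_i).\tag{5.2}$$
We use three constructions, one for each term of the exponent.

**Lemma 5.1.** *For each of the three classes, $\mathcal E\le16p_0d_0^2$ and (iv) holds. If $p_0=2^{-j}(1/2-d_0)$ for an integer $j$, then $\mathcal E(\mathcal C_1)\le p_0d_0^2/(4(1-4d_0))$.*

*Proof.* Let $0<\varepsilon\le1/8$, and let $j$ be the largest integer such that $p_*=2^{-j}(1/2-\varepsilon)\ge p_0$. Then $j\ge4$ and $p_*<2p_0$. Let $B$ be the chain of order $j$ in which $X_t=X_{t-j}$ with probability $1/2+\varepsilon$. Its blocks of length $j$ are uniform.

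For $w\in A^j$, put $r=B(1w)/B(w)$, which equals $1/2\pm\varepsilon$. For $0\le x\le\varepsilon$, let $B_{w,x}$ have the same transitions as $B$, except that
$$B_{w,x}(1|bw)=B(1|w)+x(r-b),\qquad b\in\{0,1\}.$$
Since $\sum_bB(bw)(r-b)=0$, the stationary law of the blocks of length $j+1$ does not depend on $x$. All transition probabilities lie within $2\varepsilon$ of $1/2$, so $\rho\ge1/4$ and $\theta\ge1/2$.

The tree of $B=B_{w,0}$ is $A^j$. The tree of $B_{w,\varepsilon}$ is obtained by splitting $w$. Both chains have $p_{\min}\ge p_*$, $d\ge\varepsilon$ and height at most $j+1$. Words shorter than $j$ have uniform conditional laws, and $3/8\le|r-b|\le5/8$. It follows that both chains have $D\ge3\varepsilon/8$.

The divergence between Bernoulli laws with parameters $y,y'\in[1/2-2\varepsilon,1/2+2\varepsilon]$ is at most $2(y-y')^2/(1-16\varepsilon^2)$. Hence
$$K(B_{w,x}\|B_{w,x'})\le\frac{2^{1-j}r(1-r)(x-x')^2}{1-16\varepsilon^2}\le\frac{p_*(x-x')^2}{1-4\varepsilon}.\tag{5.3}$$
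By (5.2) with $Q=B_{w,\varepsilon/2}$, any class containing $B$ and $B_{w,\varepsilon}$ satisfies $\mathcal E\le p_*\varepsilon^2/(4(1-4\varepsilon))$. The choice $\varepsilon=d_0$ gives the last claim of the lemma.

Now take $\varepsilon=4d_0$. The chains $B$ and $B_{w,\varepsilon}$ then belong to all three classes; for $\mathcal C_3$, note that $2^{-j-1}>p_0\ge2^{-h_0}$. This gives $\mathcal E\le16p_0d_0^2$.

The $2^j$ chains $B_{w,\varepsilon}$ have distinct trees. By (5.3), the law of $X_1^n$ under each of them has divergence at most $64np_0d_0^2$ from its law under $B$. Fano's inequality yields
$$R_n\ge1-\frac{64np_0d_0^2+\log2}{j\log2}.$$
Since $j\ge4$ and $2^j>3/(16p_0)\ge p_0^{-1/2}$, this proves (iv). □

**Lemma 5.2.** *For $\mathcal C_1$ and $\mathcal C_2$, we have $\mathcal E\le3p_0\rho_0$.*

*Proof.* Let $j$ be the largest integer with $2^{-j}\ge p_0$, so that $j\ge6$. Under $P_1$, let $X_t=X_{t-j}$ with probability $3/4$, unless $X_{t-j+1}^{t-1}=0^{j-1}$, in which case this probability is $1-\rho_0$. The blocks of length $j$ are uniform, the tree is $A^j$, and $D\ge1/4$.

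Define $P_0$ by changing $p(0|0^j)$ from $1-\rho_0$ to $\rho_0$. Then $0^{j-1}$ becomes a context. The stationary law on $A^j$ is proportional to the measure with weight $\omega=\rho_0/(1-\rho_0)$ at $0^j$ and weight one elsewhere. So every context has probability at least $2^{-j}$.

Under $P_0$, an internal node $v$ which contains a $1$ has $p(0|v)=1/2$. For $v=0^i$ with $0\le i\le j-2$,
$$p(0|v)=\frac{2^{j-i-1}-1+\omega}{2^{j-i}-1+\omega}\in\Big[\frac13,\frac12\Big].$$
At the contexts, $p(0|w)\in\{\rho_0,1/4,3/4\}$. Thus $D\ge1/12$, and both chains belong to $\mathcal C_2\subset\mathcal C_1$.

Let $Q$ be defined like $P_1$ with $0$ in place of $\rho_0$, on the state space $A^j\setminus\{0^j\}$. It is irreducible there and its stationary law is uniform. On this state space it differs from $P_0$ and $P_1$ only at $10^{j-1}$. So
$$K(Q\|P_0)=K(Q\|P_1)=\frac{-\log(1-\rho_0)}{2^j-1}\le3p_0\rho_0,$$
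and (5.2) applies. □

The last construction shows why the height matters without positivity. The distance between consecutive zeros performs a random walk, and the two chains can only be told apart after this walk has travelled a distance of order $h_0$.

**Lemma 5.3.** *We have $\mathcal E(\mathcal C_3)\le36\,p_0\theta_0/h_0$.*

*Proof.* The assumptions force $h_0\ge6$. Put $J=\lfloor h_0/2\rfloor-1\ge h_0/4$ and $h=2J+2\le h_0$. Under $P_0$, the probability of writing $0$ depends on the number of zeros among the last $h$ symbols. It is $4\theta_0p_0$ if there is none, $1-\theta_0$ if there is one, and $0$ if there are two or more.

Give a word of length $h$ the weight $1$, $4p_0$ or $4(1-\theta_0)p_0$ according to whether it has no zero, one zero or two zeros, and the weight $0$ otherwise. This measure is invariant. Indeed, fix $v\in A^{h-1}$. The pairs $\{0v,1v\}$ and $\{v0,v1\}$ have the same total weight. The mass sent to $v0$ is

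- $4\theta_0p_0+4p_0(1-\theta_0)=4p_0$ if $v$ has no zero,
- $4p_0(1-\theta_0)$ if $v$ has one zero,
- $0$ otherwise,

which in each case is the weight of $v0$. The total weight is at most $1+2p_0h(h+1)\le3$. So, after normalization, every word of length $h$ with at most two zeros has probability at least $p_0$, and $p(1^h)\ge1/3$.

The internal nodes of the tree are the words of length less than $h$ with at most one zero. Contexts have at most two zeros, so $p_{\min}\ge p_0$. The terminal nodes have length $h-1$, and $d\ge1/2$. Every context gives the letter $1$ a probability at least $\theta_0$. Hence $P_0\in\mathcal C_3$.

Let $v_*=1^J01^J$, a terminal node. Define $P_1$ by replacing its two children by the single context $v_*$, with
$$P_1(0|v_*)=P_0(0|v_*)=\frac{1-\theta_0}{2-\theta_0}\in\Big[\frac37,\frac12\Big].$$
The same law on $A^h$ is invariant for $P_1$. The only new terminal node is $1^{J-1}01^J$, and the transition probabilities of its children differ by at least $3/7$. So $P_1\in\mathcal C_3$, and its tree differs from that of $P_0$. The two chains give the same probability to each sample which starts with $1^h$ and does not contain $v_*$.

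We claim that, under $P_0$ and after the past $1^h0$, the word $v_*$ occurs before the next occurrence of $1^h$ with probability at most $2/J$.

Let $L_1,L_2,\dots$ be the lengths of the successive, possibly empty, runs of ones which follow the zeros. After a run of length $L_i\le h-1$ and a zero, the chain must write $h-1-L_i$ ones. It then writes each further one with probability $\theta_0$, until it writes a zero or the run reaches length $h$. Up to the return to $1^h$, we can therefore realize the runs as
$$L_0=h-1,\qquad L_{i+1}=h-1-L_i+Y_{i+1},$$
where the $Y_i$ are independent and $\mathbb P(Y_i=y)=(1-\theta_0)\theta_0^y$ for $y\ge0$. The return takes place in the first run with $L_i\ge h$.

Put $W_i=Y_1-Y_2+\dots+(-1)^{i+1}Y_i$. Then $L_i=W_i$ for odd $i$, and $L_i=h-1-W_i$ for even $i$. An occurrence of $v_*$ requires two consecutive runs of length at least $J$, one of which has an odd index. So an occurrence before the return implies the event
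$$F=\{\text{for some odd } i,\ W_i\ge J\text{ and }W_l\ge0\text{ for all even }l<i\}.$$

The sequence $(W_{2l})_{l\ge0}$ is a centered random walk started at $0$. Let $\pi$ be the probability that it leaves $\{0,\dots,J-1\}$ upwards. After the first index $i$ which realizes $F$, we have $Y_{i+1}=0$ with probability $1-\theta_0$. Hence $\pi\ge(1-\theta_0)\mathbb P(F)$.

The exit time of the walk has finite mean. By the lack of memory of the geometric law, its mean position given a downward exit is $-1/(1-\theta_0)$. Wald's identity then gives $J\pi\le1/(1-\theta_0)$. Therefore $\mathbb P(F)\le1/(J(1-\theta_0)^2)\le2/J$, as claimed.

The excursions between successive occurrences of $1^h$, including those of length one, are independent. By the claim, each contains an occurrence of $v_*$ with probability at most $8\theta_0p_0/J$. A sample of length $n$ which starts with $1^h$ is covered by its first $n$ excursions. By (5.1), for $n\ge h$,
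$$R_n(\mathcal C_3)\ge\frac16\Big(1-\frac{8\theta_0p_0}{J}\Big)^n.$$
Since $8\theta_0p_0/J\le1/64$, we get $\mathcal E(\mathcal C_3)\le9\theta_0p_0/J\le36\,p_0\theta_0/h_0$. □

Lemmas 5.1–5.3 complete the proof of Theorem 2.3. □

We close with a remark on sample sizes. At a fixed confidence level, part (iv) shows that Corollary 2.2 is optimal up to a constant on $\mathcal C_1$ and $\mathcal C_2$ when $d_0^2\le\rho_0$, and on $\mathcal C_3$ when $d_0^2\le\theta_0/h_0$. In the opposite regimes we have determined the order of the exponent, but we have not shown that the factor $\log(1/p_{\min})$ in the sample size is needed.

## References

[1] A. Belloni and R.I. Oliveira, Approximate group context tree. *Ann. Statist.* **45** (2017) 355–385.

[2] P. Bühlmann and A.J. Wyner, Variable length Markov chains. *Ann. Statist.* **27** (1999) 480–513.

[3] I. Csiszár and Z. Talata, Context tree estimation for not necessarily finite memory processes, via BIC and MDL. *IEEE Trans. Inform. Theory* **52** (2006) 1007–1016.

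[4] L. Finesso, C.-C. Liu and P. Narayan, The optimal error exponent for Markov order estimation. *IEEE Trans. Inform. Theory* **42** (1996) 1488–1497.

[5] A. Galves and F. Leonardi, Exponential inequalities for empirical unbounded context trees, in *In and Out of Equilibrium 2*, Progr. Probab. **60**, Birkhäuser (2008). arXiv:0710.5900.

[6] A. Galves, V. Maume-Deschamps and B. Schmitt, Exponential inequalities for VLMC empirical trees. *ESAIM: PS* **12** (2008) 219–229.

[7] A. Garivier and F. Leonardi, Context tree selection: a unifying view. *Stochastic Process. Appl.* **121** (2011) 2488–2506.

[8] A. Gaudillière and C. Landim, A Dirichlet principle for non reversible Markov chains and some recurrence theorems. *Probab. Theory Relat. Fields* **158** (2014) 55–89.

[9] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press (2016).

[10] A. Martín, G. Seroussi and M.J. Weinberger, Linear time universal coding and time reversal of tree sources via FSM closure. *IEEE Trans. Inform. Theory* **50** (2004) 1442–1468.

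[11] V. Moulos, *A Hoeffding inequality for finite state Markov chains and its applications to Markovian bandits*. arXiv:2001.01199 (2020).

[12] Y. Peng, *Hitting-time bounds for asynchronous Q-learning*. arXiv:2610.13901 (2026).

[13] J. Rissanen, A universal data compression system. *IEEE Trans. Inform. Theory* **29** (1983) 656–664.

[14] D. Ron, Y. Singer and N. Tishby, The power of amnesia: learning probabilistic automata with variable memory length. *Machine Learning* **25** (1996) 117–149.

[15] M. Skórski, *Learning finite-memory binary sources*. arXiv:2610.40845 (2026).
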